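# Robust Nonconvex Optimization from Loss Values: The Gradient Is Free and the Hessian Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

General algorithms for outlier-robust nonconvex optimization obtain dimension-independent error by assuming bounded covariance for every derivative they use. We determine which of these assumptions are needed under Huber contamination.

For first-order stationarity, no assumption on sample derivatives is needed. Suppose that the loss *values* have variance at most $\sigma^2$, the population loss is $L$-smooth, and an $\epsilon$-fraction of the samples are outliers. We give a polynomial-time algorithm that finds a point with gradient norm $O\big((L\sigma\sqrt\epsilon)^{1/2}\big)$, which is optimal. It only evaluates the sample losses, which may be discontinuous, and its sample complexity is nearly linear in the dimension $D$. If the adversary may also delete samples, the same task requires exponentially many evaluations.

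For second-order stationarity, our algorithm tolerates $\sqrt D$ times more noise than methods based on pointwise estimates of the loss. However, we prove that dimension-independent second-order guarantees are NP-hard, even for strict saddle problems with sub-Gaussian values and gradients. Under the planted clique conjecture, a power of $D$ must be lost.

## 1 Introduction

A small fraction of bad data can ruin a high-dimensional estimate. Since [DKK+16, LRV16], a central goal of robust statistics has been to prevent this in polynomial time, with an error that does not grow with the dimension. We study this goal for stochastic optimization, where the objective is $\bar f(x)=\mathbb E_{A\sim\mathcal G}f(x,A)$ on $\mathbb R^D$.

**Definition 1.1 (Huber's Contamination Model [Hub64]).** The samples are drawn independently from $(1-\epsilon)\mathcal G+\epsilon\mathcal O$, where $\mathcal O$ is arbitrary and unknown.

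In the *strong* contamination model, the adversary instead inspects the clean samples and replaces up to an $\epsilon$-fraction of them.

The general frameworks for this problem apply robust mean estimation to sample derivatives. Bounded gradient covariance yields approximate stationary points [DKK+19, PSBR20]. Li, Cheng, Diakonikolas, Diakonikolas, Ge and Wright [LCD+23] additionally bound the covariance of the vectorized Hessian and obtain approximate second-order stationary points (SOSPs). They prove a quadratic Statistical Query lower bound for matrix sensing, and suggest that approximating gradients alone cannot give such a guarantee.

Noise assumptions on derivatives are restrictive. A classification error or the output of a simulator may be bounded while its derivatives are zero, huge or undefined. This raises two questions.

> *Can we efficiently find stationary points with dimension-independent error when only the noise in the loss values is bounded?*
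>
> *Can we do the same for SOSPs, perhaps if the noise in the gradients is also bounded?*

We answer the first question positively and the second negatively.

Earlier work points toward a negative answer to both. If the values have variance $\sigma^2$, scalar robust estimation gives $\bar f(x)$ up to $O(\nu)$, where throughout the paper
$$\nu:=\sigma\sqrt\epsilon .$$
With polynomially many such estimates, a loss in the dimension is unavoidable. Risteski and Li [RL16] determined this loss for convex problems. For SOSPs, Jin, Liu, Ge and Jordan [JLGJ18] showed that the effective noise level is $\widetilde\Theta(\nu D)$, although exponentially many queries bring it down to $\nu$. Inexact gradients also cost a power of $D$ [JLGJ18, YCRB19, GZL22].

Those lower bounds concern a single inexact oracle. They do not apply to Huber's model, where an algorithm can evaluate *the same sample* at many points and compare samples with each other. Our algorithm exploits this freedom, and our hardness results hold in spite of it.

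### 1.1 Our Results and Contributions

The algorithm receives each sample as a function that it can evaluate. An outlier is an arbitrary function.

**Definition 1.2 (Approximate SOSPs).** A point $x$ is an $(\epsilon_g,\epsilon_H)$-SOSP if $\|\nabla\bar f(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2\bar f(x))\ge-\epsilon_H$.

**Assumption 1.3.** The following hold with known parameters.

1. The function $\bar f$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $\bar f(x_0)-\inf\bar f\le\Delta$. We allow $\rho=\infty$, which places no condition on the Hessian.
2. $\operatorname{Var}_{A\sim\mathcal G}f(x,A)\le\sigma^2$ for all $x$.

The sample losses need no regularity beyond measurability. In particular, part 2 holds for every bounded loss.

**Theorem 1.4 (Robust Optimization from Loss Values).** *Suppose Assumption 1.3 holds and $0<\epsilon\le1/3$. In Huber's model, there is a polynomial-time algorithm that only evaluates sample losses and, with high probability, outputs $x$ with*
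$$\|\nabla\bar f(x)\|=O\Big(\min\big\{\sqrt{L\nu},\ \rho^{1/3}\nu^{2/3}\big\}\Big).$$
*If $\rho<\infty$, then also $\lambda_{\min}(\nabla^2\bar f(x))\ge-O\big(\rho^{2/3}(\nu\sqrt D)^{1/3}\big)$. The number of steps is bounded independently of $D$, and each step uses $\widetilde O(D/\epsilon)$ samples.*

The gradient bound is optimal even in one dimension with unlimited data (Proposition 3.6). The restriction on the adversary is also necessary. Under strong contamination, reaching constant gradient norm can take $\exp(\Omega(\nu^2D))$ evaluations (Proposition 3.7), so the two contamination models are exponentially separated.

The same method handles nonsmooth convex objectives. For a 1-Lipschitz objective on the unit ball it gives excess risk $O(\sqrt\nu)$ (Theorem 3.5). The optimal rate from polynomially many pointwise estimates is $\min\{\sqrt\nu D^{1/4},\nu D,1\}$ up to logarithms [RL16].

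If the Hessian covariance is bounded as in [LCD+23], our gradient estimator also gives a dimension-independent SOSP (Remark 3.4). Their gradient assumption can therefore be replaced by bounded loss variance. Their Hessian assumption cannot.

**Theorem 1.5 (Robust SOSPs Are NP-Hard, informal).** *Fix arbitrarily small constants $\epsilon,\sigma>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm finds a $(c,c)$-SOSP in Huber's model, where $c,L,\rho,\Delta$ are absolute constants. This holds even if values and gradients have $\sigma$-sub-Gaussian noise, every exact SOSP is a global minimum, and the loss is given as an explicit program.*

Under the planted clique conjecture, we also show that the effective noise level $\nu\sqrt D$ in Theorem 1.4 cannot be reduced to $\nu D^{1/4-\gamma}$ for any $\gamma>0$ (Theorem 4.2). We do not close the gap between these two exponents. Earlier worst-case hardness results for robust mean estimation rely on variants of the small-set expansion hypothesis [HL19].

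### 1.2 Our Techniques

**Differentiating noisy losses.** Gaussian smoothing at radius $R$ turns values into gradients [NS17]. If the noise is a step function in an unknown direction, isotropic smoothing gives gradient variance of order $D\sigma^2/R^2$ in that direction. We therefore adapt the smoothing covariance $R^2K$, where $\operatorname{tr}K=1$. For every $K$, Bessel's inequality shows that the gradient covariance $\Sigma$ satisfies $\operatorname{tr}(K\Sigma)=O(\sigma^2/R^2)$. Thus most directions, as weighted by $K$, have small variance.

Under Huber contamination these directions can be identified, because the error of a clipped mean lies in an ellipsoid determined by the *observed* second moment. Each round then estimates the gradient on a subspace carrying most of the weight of $K$. Matrix multiplicative weights moves $K$ toward the remaining directions, and $O(\log D)$ rounds cover them all.

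Trusting the mean on a low-variance subspace goes back to [LRV16]. Centered clipping appears in [KHJ21], and matrix multiplicative weights [AK16] was used for outlier detection in [DHL19]. Adaptive anisotropic smoothing has been used for noisy optimization without outliers [RLY24]. Here the weights determine where the samples are evaluated.

**Hardness.** To hide negative curvature, we need a noise process with tiny gradient covariance whose mean can shift by any of exponentially many large quadratics. We build one from clipped squares of multilinear polynomials. It uses the heavy tails of low-degree polynomials, familiar from [BBH+12]. The resulting objective needs a correction only at points correlated with the hidden direction. Following an idea of Dobzinski and Vondrák [DV12], we take that direction from a list-decodable code, which makes the correction efficiently computable.

### 1.3 Roadmap

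Section 2 collects standard tools. Section 3 presents the algorithm, and Section 4 presents the hardness results. The remaining proofs are in the supplementary material.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants that may change between occurrences. Running times in Section 3 count arithmetic operations, function evaluations and eigendecompositions.

A *design* is a symmetric matrix $K\succeq I/(2D)$ with $\operatorname{tr}K=1$. For $X\in\mathbb R^{D\times q}$, put $\|X\|_K=\|K^{1/2}X\|_F$. Then $\|X\|_F^2\le2D\|X\|_K^2$.

Our lower bounds use the map $\zeta(x)=x/\sqrt{1+\|x\|^2}$. It is 1-Lipschitz, takes values in the unit ball, and has its first three derivatives bounded by an absolute constant.

**Fact 2.1 (Matrix Multiplicative Weights [AK16]).** *Let $0\preceq B_s\preceq I$. Define $E_s=\exp(\sum_{r<s}B_r)$ and the design $K_s=\frac12(E_s/\operatorname{tr}E_s+I/D)$. Then*
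$$\lambda_{\max}\Big(\sum_{s\le S}B_s\Big)\le\log D+4\sum_{s\le S}\operatorname{tr}(K_sB_s).$$

Indeed, the Golden–Thompson inequality and $e^{B_s}\preceq I+2B_s$ give $\operatorname{tr}E_{s+1}\le(1+4\operatorname{tr}(K_sB_s))\operatorname{tr}E_s$.

**Fact 2.2 (Concentration [Pin94, Tro12]).**

1. *If $\|U\|\le b$ and $\mathbb E\|U\|^2\le v$ for a random vector $U$, then with probability $1-2e^{-\ell}$ the average of $n$ independent copies is within $C(\sqrt{v\ell/n}+b\ell/n)$ of $\mathbb EU$.*
2. *If a random $D\times D$ matrix satisfies $0\preceq Z\preceq bI$ and $\mathbb EZ=I$, then with probability $1-2De^{-n/(8b)}$ the average of $n$ independent copies lies between $I/2$ and $2I$.*

## 3 General Robust Optimization from Loss Values

We only need to control increments of the loss at the smoothing scale. Suppose that we know $\sigma_R>0$ such that
$$\operatorname{Var}_{A\sim\mathcal G}\big(f(x',A)-f(x,A)\big)\le\sigma_R^2\qquad\text{whenever }\|x-x'\|\le R. \tag{1}$$
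Assumption 1.3(2) gives $\sigma_R=2\sigma$. Gradient covariance at most $\sigma_g^2I$ gives $\sigma_R=\sigma_gR$.

**Theorem 3.1.** *Suppose $0<\epsilon\le1/3$, Assumption 1.3(1) holds, and (1) holds at radii $R_1$ and $R_2$. Set*
$$e_g=C\Big(\frac{\sigma_{R_1}\sqrt\epsilon}{R_1}+\min\{LR_1,\rho R_1^2\}\Big),\qquad e_H=C\Big(\frac{\sigma_{R_2}\sqrt{\epsilon D}}{R_2^2}+\rho R_2\Big).$$
*In Huber's model, there is an algorithm that uses only loss values and, with probability $1-\xi$, outputs a $(4e_g,\,5\max\{e_H,\sqrt{\rho e_g}\})$-SOSP. It takes at most*
$$T=O\big(1+L\Delta/e_g^2+\sqrt\rho\,\Delta/e_g^{3/2}\big)$$
*steps, each using $O\big(\frac D\epsilon\log(2D)\log\frac{2DT}\xi\big)$ samples. Its running time is polynomial in the sample size and in $(R\sqrt{L\Delta}+LR^2)/\sigma_R$ for $R\in\{R_1,R_2\}$. If $\rho=\infty$, omit the Hessian guarantee and the last term of $T$.*

Theorem 1.4 follows by taking $R_1=\max\{\sqrt{\nu/L},(\nu/\rho)^{1/3}\}$ and $R_2=(\nu\sqrt D/\rho)^{1/3}$.

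### 3.1 Estimating Derivatives with One Design

Fix a point $x$, a radius $R$ and a design $K$. For $g\sim\mathcal N(0,I)$ write
$$Z=RK^{1/2}g,\qquad \mathsf H_1(g)=g,\qquad \mathsf H_2(g)=gg^\top-I.$$
For each sample function $F$, draw fresh independent copies $g_1,\dots,g_N$ and compute
$$Y_j=\frac1N\sum_{l=1}^N\big(F(x+Z_l)-F(x)\big)\mathsf H_j(g_l),\qquad X_1=\frac{K^{-1/2}Y_1}{R},\qquad X_2=\frac{K^{-1/2}Y_2K^{-1/2}}{R^2}.$$

**Lemma 3.2 (Weighted Variance Bound).** *Suppose (1) holds and $|\bar f(x+z)-\bar f(x)|\le V(1+\|z\|/R)^2$ for all $z$. Let $N\ge CD^j(1+V^2/\sigma_R^2)$. For a clean sample,*
$$\mathbb EX_j=\nabla_x^j\,\mathbb E\bar f(x+Z),\qquad \mathbb E\|X_j-\mathbb EX_j\|_K^2\le\tau_j^2,$$
*where $\tau_1=3\sigma_R/R$ and $\tau_2=3\sqrt{2D}\,\sigma_R/R^2$.*

*Proof.* Differentiating the Gaussian density gives the formula for the mean.

Let $\delta_A(g)$ be the increment $f(x+Z,A)-f(x,A)$ minus its mean over $A$. Cutting the segment from $x$ to $x+Z$ into pieces of length at most $R$ gives
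$$\mathbb E_A\delta_A(g)^2\le\sigma_R^2(1+\|Z\|/R)^2.$$
Since $\mathbb E\|Z\|^2=R^2$, we have $\mathbb E_{A,g}\delta_A^2\le4\sigma_R^2$.

For every $B$ of the appropriate shape, $\mathbb E\langle B,\mathsf H_j\rangle^2\le2\|B\|_F^2$. By Cauchy–Schwarz, this implies the Bessel inequality $\|\mathbb E_g\delta_A\mathsf H_j\|_F^2\le2\,\mathbb E_g\delta_A^2$. The law of total variance now gives
$$\mathbb E\|Y_j-\mathbb EY_j\|_F^2\le8\sigma_R^2+\frac{\sigma_R^2+V^2}{N}\,\mathbb E\big[(1+\|Z\|/R)^4\|\mathsf H_j\|_F^2\big].$$
The last expectation is at most $CD^j$, by Cauchy–Schwarz and Gaussian moment bounds. The total is therefore at most $9\sigma_R^2$. Rescale, using $\|K^{-1/2}\|\le\sqrt{2D}$ when $j=2$. ∎

This variance bound does not allow accurate estimation in every direction. The next lemma returns an estimate together with a matrix that bounds its error in each direction.

**Lemma 3.3 (An Observable Error Ellipsoid).** *Let $K$ be a design. Let $\mathcal G$ be a law on $\mathbb R^{D\times q}$ with mean $\Theta$ and $\mathbb E\|X-\Theta\|_K^2\le\tau^2$. Take $2n$ samples from $P=(1-\epsilon)\mathcal G+\epsilon\mathcal O$, where $\epsilon\le1/3$ and $n\ge C(D/\epsilon)\log(2D/\xi)$. In polynomial time we can compute $\widehat\Theta$ and $\widehat\Gamma\succeq0$ such that, with probability $1-\xi$,*
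$$\operatorname{tr}(K\widehat\Gamma)\le150\tau^2,\qquad \|u^\top(\widehat\Theta-\Theta)\|^2\le C\epsilon\,(u^\top\widehat\Gamma u+\tau^2)\quad\text{for all unit }u. \tag{2}$$

*Proof.* *Centering.* Among the first $n$ samples, choose a point $X_0$ that has more than half of them within $K$-distance $8\tau$. Each sample lies within $4\tau$ of $\Theta$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. With probability $1-e^{-\Omega(n)}$, a majority do. In that case $X_0$ exists, and any valid choice satisfies $\|X_0-\Theta\|_K\le12\tau$. Condition on such an $X_0$, so that $\mathbb E_{\mathcal G}\|X-X_0\|_K^2\le145\tau^2$.

*Clipping.* Put
$$\alpha=\max\{1,\sqrt\epsilon\,\|X-X_0\|_K/\tau\},\qquad U=(X-X_0)/\alpha,\qquad\Gamma=\mathbb E_PUU^\top .$$
Then
$$\|U\|_K^2\le\tau^2/\epsilon,\qquad \mathbb E_P\|U\|_K^2\le146\tau^2,\qquad \mathbb E_{\mathcal G}(\alpha-1)^2\le145\epsilon.$$
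Using the remaining $n$ samples, output $\widehat\Theta=X_0+\frac1n\sum_iU_i$ and $\widehat\Gamma=\frac1n\sum_iU_iU_i^\top$.

*Bias.* Since $\Theta-X_0=\mathbb E_{\mathcal G}[\alpha U]$,
$$\Theta-X_0-\mathbb E_PU=\mathbb E_{\mathcal G}[(\alpha-1+\epsilon)U]-\epsilon\,\mathbb E_{\mathcal O}U .$$
Both components of the mixture contribute to $\Gamma$, so $\mathbb E_{\mathcal G}UU^\top\preceq\Gamma/(1-\epsilon)$ and $\mathbb E_{\mathcal O}UU^\top\preceq\Gamma/\epsilon$. The first of these inequalities is what fails if clean samples can be deleted. Cauchy–Schwarz yields
$$\|u^\top(\Theta-X_0-\mathbb E_PU)\|^2\le C\epsilon\,u^\top\Gamma u. \tag{3}$$

*Sampling error.* We have $\|U\|_F^2\le2D\tau^2/\epsilon$ and $\mathbb E_P\|U\|_F^2\le292D\tau^2$. Fact 2.2(1), applied to $U$ and to $\|U\|_K^2$, gives
$$\Big\|\frac1n\sum_iU_i-\mathbb E_PU\Big\|_F\le\tau\sqrt\epsilon,\qquad\operatorname{tr}(K\widehat\Gamma)\le150\tau^2.$$
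Next apply Fact 2.2(2) to $UU^\top+\tau^2I$ conjugated by $(\Gamma+\tau^2I)^{-1/2}$. This matrix has norm at most $1+2D/\epsilon$, so $\Gamma\preceq2\widehat\Gamma+\tau^2I$. Each of these three events fails with probability at most $\xi/4$. Together with (3), they give (2). ∎

### 3.2 Global Convergence

**Algorithm 3.1: $\mathsf{RobustDerivative}(x,R,j)$.** For $s=1,\dots,S$, where $S=\lceil4\log(2D)\rceil$:

1. Form the design $K_s$ from $B_1,\dots,B_{s-1}$ as in Fact 2.1.
2. Draw $2n$ fresh sample functions and compute $X_j$ for each, using $K_s$.
3. Apply Lemma 3.3 with $\tau=\tau_j$ to obtain $(\widehat\Theta_s,\widehat\Gamma_s)$.
4. Let $W_s$ project onto the eigenvectors of $\widehat\Gamma_s$ with eigenvalue at most $2400\tau_j^2$. Set $B_s=I-W_s$.

Return $\widehat\Theta=\big(\sum_sW_s\big)^{-1}\sum_sW_s\widehat\Theta_s$.

*Proof of Theorem 3.1.* We first bound the estimation error at a point $x$ with $\bar f(x)\le\bar f(x_0)$. Smoothness gives $\|\nabla\bar f(x)\|^2\le2L\Delta$, so Lemma 3.2 applies with $V=R\sqrt{2L\Delta}+LR^2$.

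Conditionally on the past, the statistics in step 2 are independent draws from a Huber contamination of their clean law. Hence Lemma 3.3 applies. We use failure probability $\xi/(2ST)$ in each round and assume from now on that all rounds succeed.

Since $B_s\preceq\widehat\Gamma_s/(2400\tau_j^2)$, we have $\operatorname{tr}(K_sB_s)\le1/16$. Fact 2.1 gives
$$\lambda_{\max}\Big(\sum_sB_s\Big)\le\log D+S/4\le S/2.$$
Therefore $\sum_sW_s\succeq(S/2)I$.

Let $\Theta_s$ be the clean mean in round $s$. By (2), $\|W_s(\widehat\Theta_s-\Theta_s)\|\le C\tau_j\sqrt\epsilon$. Every design has $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=R^2$. Thus $\|\Theta_s-\nabla^j\bar f(x)\|\le b_j$, where $b_1=\min\{LR,\rho R^2\}$ and $b_2=\rho R$. It follows that
$$\|\widehat\Theta-\nabla^j\bar f(x)\|\le\frac2S\sum_s\big\|W_s\big(\widehat\Theta_s-\nabla^j\bar f(x)\big)\big\|\le C\tau_j\sqrt\epsilon+2b_j .$$
Using radii $R_1$ and $R_2$, we obtain a gradient estimate $\widehat g$ with error at most $e_g$ and, after symmetrizing, a Hessian estimate $\widehat H$ with error at most $e_H$.

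We now run the usual inexact descent from $x_0$. Let $h=4\max\{e_H,\sqrt{\rho e_g}\}$.

- If $\|\widehat g\|>3e_g$, move to $x-\widehat g/L$. The objective decreases by at least $(\|\nabla\bar f(x)\|^2-e_g^2)/(2L)\ge e_g^2/L$.
- Otherwise, if $\lambda_{\min}(\widehat H)<-h$, take a corresponding unit eigenvector $p$ with $\langle\widehat g,p\rangle\le0$ and move to $x+hp/\rho$. By Taylor's theorem, the objective changes by at most
$$\frac{e_gh}{\rho}-\frac{3h^3}{8\rho^2}+\frac{h^3}{6\rho^2}\le-\frac{h^3}{7\rho^2}.$$
- Otherwise, return $x$, which is a $(4e_g,5h/4)$-SOSP.

When $\rho=\infty$, we skip the Hessian estimate and the second case. The objective never increases, so the estimation bound applies at every iterate. The total decrease is at most $\Delta$, which gives the bound on $T$. ∎

**Remark 3.4.** Suppose that the vectorized sample Hessians are unbiased with covariance at most $\sigma_H^2I$, and that $\epsilon$ is below a small constant. Robust mean estimation on $\widetilde O(D^2/\epsilon)$ fresh sample Hessians gives $e_H=O(\sigma_H\sqrt\epsilon)$, as in [LCD+23]. The descent above then returns a dimension-independent SOSP without a bound on the gradient covariance.

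### 3.3 Nonsmooth Convex Problems

**Theorem 3.5.** *Let $\bar f$ be convex and $G$-Lipschitz, let Assumption 1.3(2) hold, and let $0<\epsilon\le1/3$. Let $\mathcal X$ be a compact convex set of diameter $d_{\mathcal X}$ with an efficient projection. In Huber's model, a polynomial-time algorithm using only loss values finds, with high probability, a point of $\mathcal X$ with excess risk $O(\sqrt{Gd_{\mathcal X}\nu})$.*

*Proof.* Run Algorithm 3.1 with $j=1$ and $V=GR$, and make three changes. Take $S=\lceil D\log(2D)\rceil$, set $B_s=\widehat\Gamma_s/(300D\tau_1^2)$, and return the plain average $\widehat g$ of the $\widehat\Theta_s$.

By (2), $B_s\preceq I$ and $\operatorname{tr}(K_sB_s)\le1/(2D)$. Fact 2.1 gives $\frac1S\sum_s\widehat\Gamma_s\preceq900\tau_1^2I$. Averaging (2) then shows that $\widehat g$ is within $e=C\nu/R$ of $g=\frac1S\sum_s\Theta_s$.

The vector $g$ is the gradient at $x$ of an average of Gaussian smoothings of $\bar f$. That average is convex and lies between $\bar f$ and $\bar f+GR$. Hence, for all $y\in\mathcal X$,
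$$\bar f(x)-\bar f(y)\le\langle\widehat g,x-y\rangle+ed_{\mathcal X}+GR.$$
Also $\|\widehat g\|\le G+e$. After $T$ projected subgradient steps, the average iterate therefore has excess risk at most $(G+e)d_{\mathcal X}/\sqrt T+ed_{\mathcal X}+GR$. Take $R=\sqrt{\nu d_{\mathcal X}/G}$ and $T=\lceil Gd_{\mathcal X}/\nu\rceil$. ∎

### 3.4 Optimality and the Role of the Contamination Model

The following propositions are proved in Appendix A. The second adapts the hidden-direction arguments of [RL16, JLGJ18].

**Proposition 3.6.** *Let $\Delta\ge2\nu$. For every algorithm and every sample size, some one-dimensional Huber instance satisfying Assumption 1.3 forces $|\bar f'(\widehat x)|\ge\min\{\sqrt{L\nu},\rho^{1/3}\nu^{2/3}\}/\sqrt2$ with probability at least $1/2$.*

**Proposition 3.7.** *Let $\nu^2\le1/10$, and consider an algorithm that makes $Q$ evaluations. Under strong contamination, there is an instance of Assumption 1.3 with $L,\rho,\Delta=O(1)$ on which it achieves $\|\nabla\bar f(\widehat x)\|\le1/5$ with probability at most $1/10+2(Q+1)e^{-\nu^2D/20}$.*

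## 4 Computational Lower Bounds for Robust SOSPs

In this section the algorithm sees the samples $A$ themselves. It is also given a program that evaluates $f(x,A)$, together with its gradient and Hessian, to any requested precision in polynomial time.

**Theorem 4.1 (NP-Hardness).** *There are absolute constants $c,C>0$ such that the following holds for every fixed $\epsilon\in(0,1/2)$ and $\sigma>0$. Consider Huber instances in which:*

1. *$L,\rho,\Delta\le C$, and every exact SOSP of $\bar f$ is a global minimum;*
2. *at every point, the loss and all its unit directional derivatives have variance at most $\sigma^2$ and are $\sigma$-sub-Gaussian about their means.*

*If a randomized polynomial-time algorithm finds a $(c,c)$-SOSP of every such instance with probability $2/3$, then $\mathsf{NP}=\mathsf{RP}$.*

The *planted clique conjecture* states that, for each fixed $\delta\in(0,1/2)$, no randomized polynomial-time test has constant advantage in distinguishing $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\delta}\rceil$ random vertices.

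**Theorem 4.2 (A Polynomial Loss).** *Assume the planted clique conjecture. Fix $\epsilon\in(0,1/2)$ and $\gamma\in(0,1/4)$, and put $\tilde\nu=\nu D^{1/4-\gamma}$. No polynomial-time algorithm finds a $(\rho^{1/3}\tilde\nu^{2/3},\rho^{2/3}\tilde\nu^{1/3})$-SOSP with probability $2/3$ on all Huber instances satisfying Assumption 1.3.*

We prove Theorem 4.2 in Appendix C. For Theorem 4.1, identify $\mathbb R^D$ with $(\mathbb R^k)^{\otimes t}$, where $k\ge2$. For a unit vector $z\in\mathbb R^k$, define
$$M_z=\Big(\frac{I+2zz^\top}{3}\Big)^{\otimes t},\qquad\mathcal L_z=(z^\perp)^{\otimes t},\qquad\eta=0.9^t,\qquad\omega=3^{-t}.$$
The matrix $M_z$ has eigenvalue $1$ on $v=z^{\otimes t}$. Its other eigenvalues lie in $[0,1/3]$.

**Lemma 4.3 (Hiding Quadratics in Lipschitz Noise).** *There is a smooth $\eta$-Lipschitz map $\Xi:\mathbb R^D\to\mathbb R^N$, with $N=k^{O(t)}$ and $\Xi(0)=0$, that has the following property. For every unit $z$, there are a unit vector $e_z\in\mathbb R^N$ and an even $C^3$ function $r_z$ such that, on the unit ball:*

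1. *$r_z$ and its first three derivatives have norm at most $C\eta$;*
2. *$\langle e_z,\Xi(y)\rangle=\frac12y^\top M_zy-r_z(y)$ whenever $\operatorname{dist}(y,\mathcal L_z)\le\omega$.*

*For fixed $t$, the map $\Xi$ is computable in polynomial time, as are $e_z$ and $r_z$ given $z$. The same holds for the derivatives of $\Xi$ and $r_z$.*

The map $\Xi$ does not depend on $z$. We prove the lemma in Appendix B.

*Proof of Theorem 4.1.* We use two known results.

- A randomized polynomial-time algorithm that solves every uniquely satisfiable formula implies $\mathsf{NP}=\mathsf{RP}$ [VV86].
- For each fixed $\delta'>0$, there is a binary code of polynomial length with polynomial-time encoding and list decoding. Given a sign vector, the decoder lists all messages whose codewords have normalized correlation at least $\delta'$ with it [STV01].

Let $t$ be a sufficiently large constant depending on $\epsilon$ and $\sigma$. Set $\delta=\omega/(2\sqrt t)$ and use the code with $\delta'=\delta^2/4$. Given a uniquely satisfiable formula, let $z\in\{\pm k^{-1/2}\}^k$ be the normalized codeword of its satisfying assignment.

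*The instance.* Let $\mathcal G$ have density $1+\epsilon\operatorname{sign}\langle A,e_z\rangle$ with respect to $\mathcal N(0,I_N)$. Its mean is $\mu e_z$ with $\mu=\epsilon\sqrt{2/\pi}$, its covariance is at most $I$, and it is $O(1)$-sub-Gaussian. Since $(1-\epsilon)(1+\epsilon)\le1$, the law $\mathcal N(0,I_N)$ is a Huber contamination of $\mathcal G$. The reduction can therefore generate samples without knowing $z$.

Writing $y=\zeta(x)$, define
$$q(y)=\langle e_z,\Xi(y)\rangle-\tfrac12y^\top M_zy+r_z(y),\qquad f(x,A)=\tfrac14\|x\|^2-\mu^{-1}\langle A,\Xi(y)\rangle+q(y).$$
The values and directional derivatives have noise level $O(\eta/\mu)$. Thus condition 2 holds for large $t$.

*The landscape.* The population loss is $\bar f=g+r_z\circ\zeta$, where
$$g(x)=\frac{\|x\|^2}4-\frac{x^\top M_zx}{2(1+\|x\|^2)}.$$
Hence $L,\rho,\Delta=O(1)$ with $x_0=0$. We have
$$\nabla g(x)=\Big(\frac12+\frac{x^\top M_zx}{(1+\|x\|^2)^2}\Big)x-\frac{M_zx}{1+\|x\|^2}.$$
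Write $x=av+x_\perp$ with $x_\perp\perp v$. The component of $\nabla g$ orthogonal to $v$ has norm at least $\|x_\perp\|/6$. Along the line $\mathbb Rv$, the derivative is $a(\frac12-(1+a^2)^{-2})$. It grows linearly at infinity and has simple zeros at $0$ and $\pm a_*$, where $a_*^2=\sqrt2-1$. Since $\nabla g$ is $O(1)$-Lipschitz, it follows that
$$\operatorname{dist}(x,\{0,\pm a_*v\})\le C\|\nabla g(x)\|.$$
Moreover, $\lambda_{\min}(\nabla^2g(0))=-1/2$ and $\nabla^2g(\pm a_*v)\succeq I/6$.

By Lemma 4.3(1), $\bar f-g$ and its first three derivatives are $O(\eta)$. So for a small absolute $c$ and large $t$, every $(c,c)$-SOSP lies in one of two balls of radius at most $0.1$ about $\pm a_*v$, on which $\bar f$ is strongly convex. As $\bar f$ is even and coercive, its exact SOSPs are its two global minimizers. This proves condition 1.

*Decoding.* We claim that the assignment can be recovered in polynomial time from any $y$ with $\|y\|\le1$ and $\operatorname{dist}(y,\mathcal L_z)\ge\omega/2$.

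The projector onto $\mathcal L_z^\perp$ is at most the sum of the $t$ projectors that apply $zz^\top$ in a single mode. In some mode, the fibers $y_J\in\mathbb R^k$ therefore satisfy $\sum_J\langle y_J,z\rangle^2\ge\delta^2$. Since $\sum_J\|y_J\|^2\le1$, some nonzero fiber has correlation at least $\delta$ with $z$, up to sign.

Rescale this fiber to a vector $b$ with $\|b\|^2=k$ and $\langle b,z\rangle/\sqrt k\ge\delta$. Clipping its entries to $[-2/\delta,2/\delta]$ lowers the latter quantity by at most $\delta/2$. The clipped vector equals $(2/\delta)\,\mathbb E_\theta\operatorname{sign}(b-\theta\mathbf 1)$, with $\theta$ uniform on that interval. Hence one of at most $k+1$ threshold vectors has normalized correlation at least $\delta^2/4$ with the codeword. We list-decode all threshold vectors of all signed fibers and test each candidate against the formula. This proves the claim.

*The reduction.* Only the term $q(y)$ in the loss depends on $z$. To evaluate it, run the decoder on $y$. If the decoder finds the assignment, compute $q$ directly. Otherwise $\operatorname{dist}(y,\mathcal L_z)<\omega/2$, and $q$ vanishes near $y$ by Lemma 4.3(2). The slack between $\omega/2$ and $\omega$ absorbs rounding errors. A polynomial-time program for $f$ can thus be written from the formula alone.

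Finally, any $(c,c)$-SOSP $\widehat x$ satisfies $|\langle v,\zeta(\widehat x)\rangle|\ge a_*/\sqrt{1+a_*^2}-0.1>0.4$. Since $v\perp\mathcal L_z$, decoding $\zeta(\widehat x)$ recovers the satisfying assignment. ∎

# Supplementary Material

## A Optimality and Strong Contamination: Omitted Proofs

*Proof of Proposition 3.6.* Let $R=\max\{\sqrt{\nu/L},(\nu/\rho)^{1/3}\}$, and put $F_1(x)=\nu\cos(x/R)$ and $F_2(x)=\nu\sin(x/R)$. In instance $i$, a clean sample is $F_i/\epsilon$ with probability $\epsilon$ and the zero function otherwise. Its mean is $F_i$, and Assumption 1.3 holds.

Consider the law that puts mass $\epsilon(1-\epsilon)$ on each of $F_1/\epsilon$ and $F_2/\epsilon$, and the remaining mass on zero. It is a Huber contamination of both instances. Every $x$ satisfies $\max_i|F_i'(x)|\ge\nu/(\sqrt2R)$, which proves the claim. ∎

*Proof of Proposition 3.7.* Let $v$ be a uniformly random unit vector and put $u(x)=\langle v,\zeta(x)\rangle$. Let $\phi$ clip to $[-\beta,\beta]$, where $\beta=\nu/\sqrt{10}\le0.1$. For $A\sim\operatorname{Bernoulli}(\epsilon/10)$, define
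$$f(x,A)=\tfrac12\|x\|^2-u(x)+(1-10A/\epsilon)\,\phi(u(x)).$$
Then $\bar f(x)=\frac12\|x\|^2-u(x)$, and the variance is at most $10\beta^2/\epsilon=\sigma^2$.

By Markov's inequality, with probability at least $9/10$ the adversary can reset every $A$ to zero. Every evaluation at a point with $|u(x)|\le\beta$ then returns $\frac12\|x\|^2$. Fix the algorithm's randomness and run it on the function $\frac12\|x\|^2$. Its queries and output are independent of $v$. By spherical concentration, they all satisfy $|u|\le\beta$ except with probability $2(Q+1)e^{-\beta^2D/2}$. On that event, this run coincides with the true run.

It remains to check that no point with $|u(x)|\le\beta$ succeeds. If $\|x\|\ge2$, then $\|\nabla\bar f(x)\|\ge1$. Otherwise,
$$-\langle v,\nabla\bar f(x)\rangle=\frac{1-u^2}{\sqrt{1+\|x\|^2}}-u\sqrt{1+\|x\|^2}\ge\frac{0.99}{\sqrt5}-\frac{\sqrt5}{10}>\frac15 .$$
Averaging over $v$ gives the required instance. ∎

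## B NP-Hardness: Proof of Lemma 4.3

**The features.** Give the values $0,\pm1,\pm2,\pm3,\pm4$ the individual weights $8050,4872,1092,88,3$, divided by $20160$. This law matches the first eight moments of $\mathcal N(0,1)$. Let $w\in\mathbb R^k$ have 8-wise independent coordinates with this law. The standard polynomial construction [ABI86], applied to each prime factor of $20160$, realizes $w$ on an explicit probability space of size $k^{O(1)}$. All moments of $w$ of degree at most eight are Gaussian.

Take independent copies $w_1,\dots,w_t$, and identify $\mathbb R^N$ with $L^2$ of their joint probability space. Put
$$a=w_1\otimes\dots\otimes w_t,\qquad p=\prod_i\langle z,w_i\rangle^2.$$
Then $\mathbb Eaa^\top=I$, $\mathbb Ep^2=3^t$ and $\mathbb E[p\,aa^\top]=3^tM_z$.

**The noise map.** Let $m=(3/2)^t$ and define
$$\phi(s)=\frac{s^2}{2(1+(s/m)^4)},\qquad \theta(s)=\frac{s^2}2-\phi(s).$$
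Direct differentiation gives $|\phi'|\le m$. The function $\theta$ and its first four derivatives vanish at zero, and $|\theta^{(5)}|\le Cm^{-3}$. Therefore
$$|\theta^{(j)}(s)|\le Cm^{-3}|s|^{5-j}\qquad(0\le j\le5). \tag{4}$$

Set $\Xi(y)=3^{-t/2}\phi(\langle a,y\rangle)$ and $e_z=3^{-t/2}p$. Then $\|e_z\|=1$, and $\Xi$ has Lipschitz constant at most $m3^{-t/2}\le\eta$. Moreover,
$$\langle e_z,\Xi(y)\rangle=\tfrac12y^\top M_zy-r(y),\qquad\text{where}\quad r(y)=3^{-t}\,\mathbb E[p\,\theta(\langle a,y\rangle)].$$
It remains to modify $r$ away from $\mathcal L_z$ so that its derivatives are small on the whole ball.

**A moment bound.** We claim that, for all unit $\ell,h\in\mathbb R^D$,
$$\mathbb E\big[p\,\langle a,\ell\rangle^2|\langle a,h\rangle|^3\big]\le\begin{cases}9^t&\text{if }\ell\in\mathcal L_z,\\ 81^t&\text{in general.}\end{cases} \tag{5}$$

First let $t=1$. Hölder's inequality gives the general bound $105^{7/8}<81$. If $\ell\perp z$, the second and fourth moments of $\langle w,h\rangle$ under the weight $\langle w,z\rangle^2\langle w,\ell\rangle^2$ can be computed for Gaussian $w$. Under that weight, the coordinates in a basis extending $z,\ell$ remain independent and symmetric. Each has variance at most $3$ and a nonpositive fourth cumulant. The two moments are therefore at most $3$ and $27$, and Cauchy–Schwarz gives $9$.

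For larger $t$, we use induction. Contract the last mode of $\ell$ and $h$ with $w_t$, and apply the inductive bound conditionally on $w_t$. This leaves the factor
$$\mathbb E\big[\langle z,w_t\rangle^2\|\ell(w_t)\|^2\|h(w_t)\|^3\big].$$
Both $\|\ell(w)\|^2$ and $\|h(w)\|^2$ are convex combinations of squares of unit linear forms. For $\ell\in\mathcal L_z$, the forms in the first combination are orthogonal to $z$. Jensen's inequality for $s\mapsto s^{3/2}$ reduces this factor to the case $t=1$, which proves (5).

**Derivatives near $\mathcal L_z$.** Call a vector *flat* if it has norm at most $1$ and lies within $2\omega$ of $\mathcal L_z$. For flat $\ell$, splitting off its projection onto $\mathcal L_z$ bounds the left side of (5) by $2\cdot9^t+8\omega^281^t=10\cdot9^t$. By AM–GM, any five vectors $u_1,\dots,u_5$ in the unit ball, two of which are flat, satisfy
$$\mathbb E\Big[p\prod_{i=1}^5|\langle a,u_i\rangle|\Big]\le10\cdot9^t.$$
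Now $3^{-t}m^{-3}9^t=(8/9)^t\le\eta$. Together with (4), this gives, for $j\le5$,
$$\big|\nabla^jr(y)[h_1,\dots,h_j]\big|\le C\eta, \tag{6}$$
provided that the list consisting of $h_1,\dots,h_j$ and $5-j$ copies of $y$ lies in the unit ball and has two flat entries.

**The extension.** Write $y=\ell+h$ with $\ell\in\mathcal L_z$ and $h\perp\mathcal L_z$. Define
$$J(y)=r(\ell)+\nabla r(\ell)[h]+\tfrac12\nabla^2r(\ell)[h,h].$$
A derivative of $J$ of order at most three is a sum of boundedly many expressions of the form (6). In each, the base point lies in $\mathcal L_z$ and at most two arguments lie outside it. Thus $J$ and its first three derivatives are $O(\eta)$ on the unit ball.

At flat $y$, inequality (6) with $j=3$ gives $\|\nabla^3(r-J)(y)\|\le C\eta$. The function $r-J$ and its first two derivatives vanish on $\mathcal L_z$. Integrating from $\ell$ to $y$ gives $\|\nabla^j(r-J)(y)\|\le C\eta\omega^{3-j}$ for flat $y$ and $j\le3$.

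Fix a piecewise polynomial $C^3$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Set
$$r_z=J+\chi(\|h\|^2/\omega^2)\,(r-J).$$
The $j$-th derivative of the cutoff is $O(\omega^{-j})$, so the product rule gives part 1 of the lemma. Part 2 holds because $r_z=r$ when $\|h\|\le\omega$. All the functions used to define $r_z$ are even, and all expectations are explicit sums of $k^{O(t)}$ terms. ∎

## C Planted Clique Lower Bound: Proof of Theorem 4.2

We use a theorem of Frieze and Kannan [FK08], in the form of [BV09, Theorem 9]. If $E$ is the sign adjacency matrix of $G(N,1/2)$, the tensor with entries $E_{ij}E_{jw}E_{iw}$ on distinct triples has injective norm $O(\sqrt N\log^4N)$ with high probability.

Let $\delta=\gamma/10$, $N=3d$ and $\kappa=\lceil N^{1/2-\delta}\rceil$. Split the vertices into three sets $V_1,V_2,V_3$ of size $d$. In the planted case, each contains at least $\kappa/4$ clique vertices with high probability. For $w\in V_3$, let
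$$T_w=(E_{ij}E_{iw}E_{jw})_{i\in V_1,\,j\in V_2}.$$
Let $V_3'$ consist of the non-clique vertices of $V_3$. In both the planted and the null case, with high probability,
$$\max_w\|T_w\|\le4\sqrt d,\qquad \mathbb E_{w\in V_3'}(u^\top T_wv)^2\le C\log^8d\quad\text{for all unit }u,v. \tag{7}$$

The first bound holds because $T_w$ is, up to row and column signs, a random sign matrix plus a perturbation of norm at most $2\kappa$.

Before planting, the second bound follows from the tensor theorem. For $w\in V_3'$, planting adds $\langle b,\chi_w\rangle$ to $u^\top T_wv$. Here $\|b\|\le2$, the vector $b$ does not depend on $w$, and $\chi_w=(E_{iw}E_{jw})$ is indexed by the clique pairs in $V_1\times V_2$. The vectors $\chi_w$ are independent and isotropic, with squared norm at most $\kappa^2=o(d/\log d)$. By Fact 2.2(2), their empirical second moment is at most $2I$. This proves (7).

Fix a graph with these properties. Let $\bar T$ be the average of all the $T_w$, and put $s=\lfloor\epsilon d/\kappa\rfloor$. To generate a sample, draw $w_1,\dots,w_s$ independently and uniformly from $V_3$, and set
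$$A=\frac{d}{\kappa^2s}\sum_{l=1}^s(T_{w_l}-\bar T),\qquad f(x,A)=\frac{\|x\|^2}{100}+y_1^\top Ay_2,\qquad (y_1,y_2)=\zeta(x)\in\mathbb R^{2d}.$$
Let $\mathcal G$ be the law of $A$ conditioned on all the $w_l$ lying in $V_3'$. This event has probability at least $1-\epsilon$, so we are sampling from a Huber contamination of $\mathcal G$. By (7), Assumption 1.3(2) holds with
$$\nu^2=\Theta(d\kappa^{-3}\log^8d)=\Theta(d^{-1/2+3\delta}\log^8d).$$

In the null case, $\mathbb E_{\mathcal G}A=0$. In the planted case,
$$\mathbb E_{\mathcal G}A=\frac{|V_3\setminus V_3'|}{\kappa^2}\Big(\mathbb E_{w\in V_3'}T_w-\mathbb E_{w\in V_3\setminus V_3'}T_w\Big).$$
By (7), this matrix has norm $O(d^\delta)$. Testing it against the normalized clique indicators in $V_1$ and $V_2$ shows that its norm is at least $1/16-o(1)$. We may therefore give the algorithm $L=\rho=\Delta=Cd^\delta$ in both cases. In the planted case, $\lambda_{\min}(\nabla^2\bar f(0))\le-0.03$.

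For large $d$ we have $\tilde\nu\le d^{-8\delta}$. The algorithm would thus return an $(O(d^{-5\delta}),O(d^{-2\delta}))$-SOSP $\widehat x$. In the null case, $\bar f(x)=\|x\|^2/100$, so $\|\widehat x\|=O(d^{-5\delta})$. In the planted case, the Lipschitz Hessian forces $\|\widehat x\|=\Omega(d^{-\delta})$. Comparing $\|\widehat x\|$ with $d^{-2\delta}$ distinguishes the two cases with advantage $1/3-o(1)$, contradicting the conjecture. ∎
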